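# A Gap Theorem for Multigrid V-Cycles on Semidefinite Systems under a Strengthened Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the V-cycle for a symmetric positive semidefinite system depends on the number of levels. The spaces are nested, the coarse operators are Galerkin, and the smoothers satisfy the usual damping condition and strengthened Cauchy–Schwarz inequality. Let $\rho_m$ be the worst convergence factor among the cycles on at most $m+1$ consecutive levels, wherever these lie in the hierarchy. We prove that a cycle of any depth has factor at most $\rho_m+\Gamma/(m+1)^2$, where $\Gamma$ depends only on the constants in the two assumptions. Thus $K_m=(1-\rho_m)^{-1}$ is either bounded or at least $(m+1)^2/\Gamma$ for every $m$, and every bound of order $o(m^2)$ improves to a uniform one. Growth of order $m^\beta$ is possible exactly when $\beta=0$ or $\beta\ge2$. If the smoothers are comparable to Richardson's method at geometric scales and the null space lies in the coarsest space, uniform convergence also forces the classical fractional regularity assumption. Finally, we consider Gauss–Seidel smoothing for linear finite elements, with measurable coefficients that have bounded contrast inside each coarsest element and arbitrary jumps between them. The gap persists, and in two dimensions $K_m$ is comparable to $\min\{\sup_nK_n,m^2\}$.

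*Mathematics subject classification:* 65F10, 65N22, 65N55.

*Key words:* Semidefinite systems, Subspace correction methods, Multigrid, Energy norm convergence, Finite-size criterion.

## 1. Introduction

This paper concerns multigrid methods for the equation

$$Au=b, \tag{1.1}$$

in which $A$ is symmetric and positive semidefinite on a finite dimensional space $V$ and $b$ belongs to the range of $A$. Discrete Neumann and pure traction problems are typical examples. Given nested subspaces $V_0\subset\cdots\subset V_J=V$, the V-cycle is a successive subspace correction method [19]. Its convergence factor has the form $1-1/K$. An exact expression for $K$ was found by Xu and Zikatanov [21] and carried over to semidefinite systems in [11, 18]; see also [15]. Wu, Lee, Xu and Zikatanov [18] need only that each local solver converges in the energy seminorm on its own subspace.

The assumptions of [18] are local, but the constant $K$ is not: it involves decompositions over all the levels at once. The known ways of estimating it give different answers. Full regularity gives $K=O(1)$ [1]. Weak approximation and stability assumptions give $K=O(J)$ [4]. A stable multilevel decomposition together with a strengthened Cauchy–Schwarz inequality gives $K=O(1)$ [2, 19], and fractional regularity can replace the stable decomposition [3]. For planar problems with jumping coefficients the general robust bound is $O(J^2)$ [20, 22], and some dependence on $J$ is unavoidable [14].

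It is natural to ask whether a few consecutive levels already determine $K$. Napov and Notay [12] determine when the best bound involving two consecutive levels proves uniform convergence. Three-grid Fourier analysis [17] is used to predict the behavior of deeper cycles. Notay and Vassilevski [13] obtain optimal methods from bounds for V-cycles of fixed depth, but they change the cycle by adding inner iterations. As far as we know, no general estimate has been available for the difference between the $m$-level factor and the factor of the full V-cycle.

We give such an estimate. Let $\rho_m=1-1/K_m$ be the supremum of the factors of the cycles on at most $m+1$ consecutive levels, with an exact solve on the lowest of them. Let $\rho_*=1-1/K_*$ be the supremum without restriction on the depth. Under a damping condition and a strengthened Cauchy–Schwarz inequality, (S1) and (S2) below, we prove

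$$\rho_m\le\rho_*\le\rho_m+\frac{\Gamma}{(m+1)^2}. \tag{1.2}$$

No approximation or regularity property is assumed, and the null space is arbitrary. It follows that $K_m$ is either bounded or grows at least quadratically. In this setting a bound $O(J)$, or any bound $o(J^2)$, that is valid for every choice of the coarsest level can always be replaced by a constant. The exponent 2 is optimal, and the conclusion fails without (S2).

Two applications follow. Under a standard additional assumption on the smoothers, and with the null space contained in $V_0$, the fractional regularity assumption of [3] turns out to be necessary for uniform convergence. For planar diffusion problems whose large jumps are resolved by the coarsest mesh, we determine the dependence of $K_m$ on $m$ up to constants.

The model for (1.2) is the finite-size criterion of Knabe [10] for spectral gaps of quantum spin chains, with the inverse square threshold of Gosset and Mozgunov [9]. Our proof uses the IMS localization formula [7]; see [5] for related weighted truncations of band operators. The V-cycle is an ordered product in which all levels interact, so these results do not apply directly. The additional step is to localize in the energy-orthogonal decomposition by levels and to show that the product forgets distant levels at a geometric rate.

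Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $V$, and $Q_k$ is the corresponding projection onto $V_k$. We write $(v,w)_A=(Av,w)$ and $|v|=(v,v)_A^{1/2}$. The null space of $A$ is $\mathcal N$, and $A_k=Q_kA|_{V_k}$. The notation $x\lesssim y$ means $x\le Cy$ with $C$ depending only on the constants in the assumptions in force, and $x\asymp y$ means $x\lesssim y\lesssim x$.

Section 2 contains (1.2), the gap theorem and examples. Section 3 gives necessary and sufficient conditions for uniform convergence. Section 4 treats diffusion problems. The technical Lemma 2.1 is proved in Section 5.

## 2. The Finite-Level Estimate and the Gap Theorem

It is convenient to allow an infinite sequence $V_0\subset V_1\subset\cdots$ of finite dimensional real spaces. Then $V$ is their union, $(\cdot,\cdot)_A$ is a symmetric semidefinite form on $V$, and $Q_kAv\in V_k$ is defined by $(Q_kAv,w)=(v,w)_A$ for $w\in V_k$. For $k\ge1$ the smoother $R_k:V_k\to V_k$ is linear, possibly singular or nonsymmetric, and $T_k=R_kQ_kA$. A finite hierarchy is extended by setting $V_k=V_J$ and $T_k=0$ for $k>J$. This changes neither $\rho_m$ nor $\rho_*$.

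Each $T_k$ vanishes on $\mathcal N$. As in [18], we may therefore pass to $V/\mathcal N$, where $|\cdot|$ is a norm. We keep the same names for the induced spaces and operators. Let $P_k$ be the energy-orthogonal projection onto $V_k$, and let $*$ denote the energy adjoint. Note that $T_k=P_kT_kP_k$.

**Algorithm 2.1.** *Let $0\le i<l$. Given an approximate solution $u$ of the problem on $V_l$, correct it exactly in $V_i$. Then set $u\leftarrow u+R_kQ_k(b-Au)$ for $k=i+1,\dots,l$.*

Put $F_{l,i}=(I-T_l)\cdots(I-T_{i+1})$ and $F_{i,i}=I$. The error operator of the algorithm is $E_{i,l}=F_{l,i}(I-P_i)$, acting on $V_l$. The symmetric V-cycle has error operator $E_{i,l}E_{i,l}^*$, whose norm and spectral radius both equal $\rho_{i,l}=|E_{i,l}|^2$. For $m\ge1$ define

$$\rho_m=\sup_{0<l-i\le m}\rho_{i,l},\qquad \rho_*=\sup_{i<l}\rho_{i,l}.$$

The corresponding values of $(1-\rho)^{-1}$ are denoted by $K_{i,l}$, $K_m$ and $K_*$. They may be infinite.

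We make two assumptions, for all $k\ge1$.

**(S1)** There is $\omega\in[1,2)$ such that $|T_kv|^2\le\omega(T_kv,v)_A$ for all $v\in V_k$.

**(S2)** There are $\kappa\ge1$ and $\gamma\in(0,1)$ such that

$$|v|^2-|(I-T_k)v|^2\le\kappa^2\gamma^{2(k-j)}|v|^2\qquad\forall v\in V_j,\quad 0\le j\le k.$$

The first is condition (H1) of [18] with a common constant. It implies that $\bar T_k=T_k+T_k^*-T_k^*T_k$ satisfies

$$0\le(2-\omega)(T_kv,v)_A\le(\bar T_kv,v)_A=|v|^2-|(I-T_k)v|^2\le2(T_kv,v)_A.$$

Thus $|I-T_k|\le1$, and (S2) is equivalent to the strengthened Cauchy–Schwarz inequality in the form $(T_kv,v)_A\le C\gamma^{2(k-j)}|v|^2$; compare [2, 19]. Neither assumption says that the smoothers reduce the error, since both hold for $T_k=0$.

Let $D_k=\bar T_k^{1/2}=P_kD_kP_k$ and $\sigma=(\omega/(2-\omega))^{1/2}\ge1$. The assumptions give

$$|T_kv|\le\sigma|D_kv|\quad(v\in V),\qquad |D_kv|\le\kappa\gamma^{k-j}|v|\quad(v\in V_j,\ j\le k). \tag{2.1}$$

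Telescoping yields

$$\mathcal L_{i,l}(v):=|v|^2-|F_{l,i}v|^2=\sum_{k=i+1}^l|D_kF_{k-1,i}v|^2, \tag{2.2}$$

$$I-F_{k,j}=\sum_{q=j+1}^kT_qF_{q-1,j}=\sum_{q=j+1}^kF_{k,q}T_q. \tag{2.3}$$

Set $U_j=(P_j-P_{j-1})V$ and $U_{i,l}=U_{i+1}\oplus\cdots\oplus U_l$. Then $K_{i,l}$ is the least $K\ge1$ such that $|v|^2\le K\mathcal L_{i,l}(v)$ on $U_{i,l}$.

The first lemma says that the decay in (S2) survives the smoothing on the intermediate levels.

**Lemma 2.1.** *Assume (S1) and (S2), and put*

$$B=\frac{(1+\sigma)^2\sigma^2\kappa^2}{(1-\gamma)^3},\qquad\theta=\Big(1-\frac{1-\gamma}{1+B}\Big)^{1/2}.$$

*Then $|D_kF_{k-1,j}v|\le\sqrt2\,\theta^{k-j}|v|$ for all $v\in V_j$ and $k>j$.*

*Proof.* See Section 5. □

We now come to the main estimate.

**Theorem 2.1.** *Assume (S1) and (S2), and let $\Gamma=2\pi^2(1-\theta)^{-4}$. Then for every $m\ge1$,*

$$\rho_m\le\rho_*\le\rho_m+\frac{\Gamma}{(m+1)^2}.$$

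*Proof.* Only the second inequality needs proof. Fix $i<l$ and $v=\sum_ju_j\in U_{i,l}$, where $u_j\in U_j$ for $i<j\le l$ and $u_j=0$ for all other integers $j$. For $j\le k$ let $O_{kj}$ be the restriction of $D_kF_{k-1,j-1}$ to $U_j$. Since $T_q$ and $D_q$ vanish on $U_j$ for $q<j$, formula (2.2) becomes

$$\mathcal L_{i,l}(v)=\sum_{k=i+1}^l\Big|\sum_{i<j\le k}O_{kj}u_j\Big|^2. \tag{2.4}$$

Put $\varepsilon_n=\sup_j|O_{j+n,j}|$. Clearly $\varepsilon_0\le1$. For $n\ge1$ we apply Lemma 2.1 to $(I-T_j)u\in V_j$, with $u\in U_j$. It follows that $\varepsilon_n\le\sqrt2\,\theta^n$ for all $n\ge0$.

Define a sequence on $\mathbb Z$ by

$$\chi_j=\sqrt{\frac2{m+1}}\,\sin\frac{\pi j}{m+1}\quad(1\le j\le m),\qquad\chi_j=0\quad\text{otherwise},$$

and let $c_n=\sum_j\chi_j\chi_{j+n}$. Then $c_0=1$ and $c_1=\cos(\pi/(m+1))$. By the triangle inequality in $\ell^2$,

$$0\le1-c_n=\frac12\sum_j(\chi_{j+n}-\chi_j)^2\le n^2(1-c_1)\le\frac{\pi^2n^2}{2(m+1)^2}. \tag{2.5}$$

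For $s\in\mathbb Z$ let $v^s=\sum_j\chi_{j-s}u_j$. Orthogonality gives $\sum_s|v^s|^2=|v|^2$. If $v^s\ne0$, then $v^s\in U_{i',l'}$ with $i'=\max\{i,s\}$ and $l'=\min\{l,s+m\}$. The smoothers on the levels up to $i'$ leave $v^s$ unchanged, and those above $l'$ do not increase the energy. Therefore

$$|F_{l,i}v^s|^2\le|E_{i',l'}v^s|^2\le\rho_m|v^s|^2.$$

Summing over $s$, we obtain

$$\sum_s\mathcal L_{i,l}(v^s)\ge(1-\rho_m)|v|^2. \tag{2.6}$$

On the other hand, expanding (2.4) gives

$$\begin{aligned}\sum_s\mathcal L_{i,l}(v^s)-\mathcal L_{i,l}(v)&=\sum_{k=i+1}^l\ \sum_{i<j,j'\le k}(c_{j-j'}-1)(O_{kj}u_j,O_{kj'}u_{j'})_A\\&\le\sum_{p,q\ge0}(1-c_{p-q})\varepsilon_p\varepsilon_q\sum_k|u_{k-p}|\,|u_{k-q}|\\&\le\frac{\pi^2|v|^2}{2(m+1)^2}\sum_{p,q\ge0}(p-q)^2\varepsilon_p\varepsilon_q.\end{aligned} \tag{2.7}$$

Here we used (2.5) and the Cauchy–Schwarz inequality in $k$. Since $\sum_{p,q\ge0}(p-q)^2\theta^{p+q}=2\theta(1-\theta)^{-4}$, the last expression is at most $\Gamma(m+1)^{-2}|v|^2$. Together with (2.6), this gives $\rho_{i,l}\le\rho_m+\Gamma(m+1)^{-2}$. □

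We have not tried to make $\Gamma$ small. Any better bounds on the $\varepsilon_n$ can be inserted directly in (2.7).

**Theorem 2.2 (Gap theorem).** *Assume (S1) and (S2). Then*

$$\frac12\min\Big\{K_*,\frac{(m+1)^2}{\Gamma}\Big\}\le K_m\le K_*\qquad\forall m\ge1. \tag{2.8}$$

*Moreover:*

*(i) If $K_m\le(m+1)^2/(2\Gamma)$ for a single $m$, then $K_*\le2K_m$.*

*(ii) Either $K_*<\infty$, or $K_m\ge(m+1)^2/\Gamma$ for every $m$.*

*Proof.* Theorem 2.1 states that $K_*^{-1}\le K_m^{-1}\le K_*^{-1}+\Gamma(m+1)^{-2}$. Each assertion follows. □

For instance, a bound $K_m\le Cm$ implies $K_*\le2C\lceil2\Gamma C\rceil$. Because $\Gamma$ depends only on $\omega$, $\kappa$ and $\gamma$, the conclusion is uniform over any family of problems that share these constants.

We stress that $K_m$ is a supremum over the position of the coarsest level. The theorem makes no assertion about the sequence $K_{0,l}$ alone.

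The next lemma removes the ordering from the definition of $K_{i,l}$.

**Lemma 2.2.** *Under (S1) and (S2), $\mathcal L_{i,l}(v)\asymp\sum_{k=i+1}^l|D_kv|^2$ for all $v\in V$.*

*Proof.* Let $s_k=|D_kF_{k-1,i}v|$. The two formulas in (2.3), combined with (2.1) and Lemma 2.1, give

$$|D_kv|\le s_k+\kappa\sigma\sum_{i<q<k}\gamma^{k-q}s_q,\qquad s_k\le|D_kv|+\sqrt2\,\sigma\sum_{i<q<k}\theta^{k-q}|D_qv|.$$

Now apply Young's convolution inequality and (2.2). □

In the two examples below the energy is Euclidean, the $e_k$ are coordinate vectors, and $T_k$ is the orthogonal projection onto the line spanned by a vector $\psi_k$. Thus (S1) holds with $\omega=1$, and $D_k=T_k$.

**Example 1: Every exponent $\beta\ge2$ occurs**

Let $V_0=\{0\}$ and $V_k=\operatorname{span}\{e_1,\dots,e_k\}$. For a fixed $s\ge0$ take

$$\psi_1=e_1,\qquad\psi_k=e_k-\Big(\frac k{k-1}\Big)^se_{k-1}\quad(k\ge2).$$

Since $T_k$ vanishes on $V_{k-2}$, (S2) holds with $\kappa=2$ and $\gamma=1/2$. For $v\in U_{i,l}$ put $f_k=(v,\psi_k)$. Then $|f_k|\asymp|D_kv|$, with constants depending on $s$, and the coordinates of $v$ are $v_k=\sum_{i<j\le k}(k/j)^sf_j$.

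By Lemma 2.2, $K_{i,l}$ is comparable to the squared norm of the triangular matrix $((k/j)^s)_{i<j\le k\le l}$. Subject to $l-i\le m$, this norm is largest for $(i,l)=(0,m)$, by entrywise comparison. For $s=0$ we get $K_m\asymp m^2$. For $s>1/2$ the first column gives a lower bound and the Frobenius norm gives a matching upper bound, so that $K_m\asymp m^{2s+1}$. The choice $\psi_k=e_k$ gives $K_m=1$.

Together with Theorem 2.2, this proves the following.

**Corollary 2.1.** *A hierarchy that satisfies (S1), (S2) and $K_m\asymp m^\beta$ exists if and only if $\beta=0$ or $\beta\ge2$. In particular, the order $m^{-2}$ in Theorem 2.1 cannot be improved.*

**Example 2: There is no gap without (S2)**

Let $V_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $0=M_{-1}<M_0<M_1<\cdots$. Put $z_k=\sum_{j\le k}(M_j-M_{j-1})^{1/2}e_j$, so that $|z_k|^2=M_k$. Choose $\psi_k\ne0$ in $\operatorname{span}\{z_{k-1},e_k\}$ orthogonal to $z_k$.

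By induction, $\psi_{i+1},\dots,\psi_l,z_l$ is an orthogonal basis of $\operatorname{span}\{z_i,e_{i+1},\dots,e_l\}$. On this space $F_{l,i}$ is the orthogonal projection onto the line through $z_l$. Hence $\rho_{i,l}=(M_l-M_i)/M_l$ and $K_{i,l}=M_l/M_i$. For any $\beta>0$, the choice $M_k=(k+1)^\beta$ gives $K_m=(m+1)^\beta$.

## 3. Necessary and Sufficient Conditions for Uniform Convergence

We now relate uniform convergence to the hypotheses of the classical multigrid theories.

### 3.1. Setting

In this section the hierarchy is infinite and $\mathcal N\subset V_0$. We identify $V/\mathcal N$ with $\mathcal N^\perp$, so that both $\|\cdot\|$ and $|\cdot|$ are norms. The smoothers are assumed to be comparable to Richardson's method.

**(S3)** There are numbers $\lambda_k>0$, $k\ge0$, with $1<q_1\le\lambda_{k+1}/\lambda_k\le q_2$, such that $|D_kv|^2\asymp\lambda_k^{-1}\|A_kv\|^2$ uniformly for $v\in V_k$ and $k\ge1$.

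Constants may also depend on a number $C_0$ with $\lambda_0\|v\|^2\le C_0|v|^2$ on $V_0$. Introduce the seminorms

$$r_k(v)=\lambda_k^{-1/2}\|A_kP_kv\|=\lambda_k^{-1/2}\sup_{w\in V_k,\ \|w\|\le1}(v,w)_A.$$

Then $r_k(v)\asymp|D_kv|$ for $k\ge1$, and $r_0(v)\asymp|P_0v|$. For $j\le k$ we also have

$$r_j(v)^2\le q_2^{k-j}r_k(v)^2\quad(v\in V),\qquad r_k(v)\lesssim\gamma^{k-j}|v|\quad(v\in V_j). \tag{3.1}$$

The weak approximation constant over $m$ levels is the least $W_m\ge1$ such that

$$\lambda_i\|v-Q_iv\|^2\le W_m|v|^2\qquad\forall i\ge0,\ v\in V_{i+m}.$$

The regularity and approximation assumption of order $\alpha\in(0,1]$ reads

$$|(I-P_{k-1})v|^2\le C_\alpha\big(\lambda_k^{-1}\|A_kv\|^2\big)^\alpha|v|^{2(1-\alpha)}\qquad\forall k\ge1,\ v\in V_k. \tag{3.2}$$

It is usually deduced from $H^{1+\alpha}$ regularity of a differential equation.

### 3.2. Equivalence of the conditions

**Theorem 3.1.** *Assume (S1)–(S3) and $\mathcal N\subset V_0$. The following are equivalent:*

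*(i) $K_*<\infty$;*

*(ii) $\liminf_{m\to\infty}K_m/m^2=0$;*

*(iii) $\liminf_{m\to\infty}W_m/m=0$;*

*(iv) $\sup_mW_m<\infty$;*

*(v) the estimate (3.2) holds for some $\alpha\in(0,1]$ and some $C_\alpha$.*

*When they hold, one may take $\alpha\asymp K_*^{-1/2}$ and $C_\alpha\lesssim K_*^{3/2}$.*

The sufficiency of (v) goes back to [3]. The point here is its necessity, together with the sufficiency of (ii) and (iii).

*Proof.* The implication (iv)⇒(iii) is trivial, and (ii)⇒(i) follows from Theorem 2.2.

*(iii)⇒(ii).* We use the telescoping argument of [4]. For $v\in U_{i,l}$ with $l-i\le m$,

$$|v|^2=\sum_{k=i+1}^l(v,(Q_k-Q_{k-1})v)_A\le\sum_{k=i+1}^lr_k(v)\lambda_k^{1/2}\|v-Q_{k-1}v\|\le(q_2mW_m)^{1/2}|v|\Big(\sum_{k=i+1}^lr_k(v)^2\Big)^{1/2}.$$

By Lemma 2.2, $K_m\lesssim mW_m$.

*(i)⇒(v).* For $v\in V_k$, apply Lemma 2.2 to $v-P_0v\in U_{0,k}$. Since $\sum_jr_j(P_0v)^2\lesssim|P_0v|^2\lesssim r_0(v)^2$, we get

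$$|v|^2\lesssim K_*\sum_{j=0}^kr_j(v)^2\qquad\forall v\in V_k. \tag{3.3}$$

We insert exponential weights in this inequality, following the idea of Combes and Thomas [6]. Write $v=\sum_{j=0}^ku_j$ with $u_0=P_0v$ and $u_j\in U_j$. Let $v^t=\sum_je^{tj}u_j$, where $t>0$ and $e^t\le\min\{\gamma^{-1/2},q_2\}$. The seminorm $r_j$ vanishes on $U_p$ for $p>j$. Hence (3.1) gives

$$r_j(v^t)\le e^{tj}r_j(v)+C\sum_{p\le j}\gamma^{j-p}\big(e^{t(j-p)}-1\big)e^{tp}|u_p|.$$

Now $\sum_n\gamma^n(e^{tn}-1)\le t\sum_nn\gamma^{n/2}\lesssim t$. Applying (3.3) to $v^t$ and using Young's inequality, we find

$$|v^t|\lesssim K_*^{1/2}\Big(\sum_{j=0}^ke^{2tj}r_j(v)^2\Big)^{1/2}+tK_*^{1/2}|v^t|.$$

Take $t=cK_*^{-1/2}$ with $c$ small enough to absorb the last term. As $e^{tk}|u_k|\le|v^t|$, it follows that

$$|u_k|^2\lesssim K_*\sum_{j=0}^ke^{-2t(k-j)}r_j(v)^2.$$

Let $\alpha=t/\ln q_2\le1$. From (3.1) and $r_j(v)\lesssim|v|$ we have $r_j(v)^2\lesssim e^{t(k-j)}r_k(v)^{2\alpha}|v|^{2(1-\alpha)}$. Summation gives (3.2) with $C_\alpha\lesssim K_*/t$.

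*(v)⇒(iv).* Fix $i<l$, and let $\eta$ be the supremum of $\|v-Q_iv\|$ over $v\in V_l$ with $|v|\le1$. It is finite. For such a $v$, let $z$ be its component in the eigenspaces of $A_l$ with eigenvalues at most $\delta\lambda_i$. Then $|z|\le1$ and $\|v-z\|\le(\delta\lambda_i)^{-1/2}$. Also $r_k(z)^2\le\lambda_k^{-1}\|A_lz\|^2\le\delta\lambda_i/\lambda_k$ for $k\le l$. Applying (3.2) to each $P_kz$, we obtain

$$|(I-P_i)z|^2=\sum_{k=i+1}^l|(P_k-P_{k-1})z|^2\le C_\alpha\delta^\alpha\sum_{n\ge1}q_1^{-\alpha n}\le\frac14$$

for a suitable $\delta\in(0,1]$ independent of $i$ and $l$. Since

$$(I-Q_i)v=(I-Q_i)(v-z)+(I-Q_i)(I-P_i)z,$$

we conclude that $\eta\le(\delta\lambda_i)^{-1/2}+\eta/2$. Thus $W_m\le4/\delta$ for all $m$. □

## 4. An Illustration: Diffusion with Jumps and Constraints

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected polyhedral domain. Let $\mathcal T_0,\mathcal T_1,\dots$ be nested conforming simplicial meshes, uniformly shape regular, whose elements have diameters comparable to $h_k=2^{-k}h_0$. Let $Z$ be a union of closed faces of $\mathcal T_0$ of any dimensions. It may be empty or a single vertex. The space $V_k$ consists of the continuous piecewise linear functions on $\mathcal T_k$ that vanish on $Z$. We take

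$$(v,w)_A=\int_\Omega a\nabla v\cdot\nabla w\,dx,\qquad\mu I\le a\le\Lambda\mu I. \tag{4.1}$$

Here $a$ is a measurable symmetric matrix field, and $\mu>0$ is constant on each element of $\mathcal T_0$. For $Z=\emptyset$ this is the singular Neumann problem. In every case $\mathcal N\subset V_0$. The smoother is one point Gauss–Seidel sweep, in any order.

**Theorem 4.1.** *In this setting the following hold, with constants depending only on $d$, $\Lambda$ and the shape regularity and quasi-uniformity of the meshes.*

*(i) If $a$ is constant on each element of $\mathcal T_0$, then $0\le\rho_*-\rho_m\lesssim m^{-2}$.*

*(ii) For every $a$ satisfying (4.1), $K_m\gtrsim\min\{K_*,m^2\}$.*

*(iii) If $d=2$, then $K_m\asymp\min\{K_*,m^2\}$ for every such $a$.*

The upper bound $O(m^2)$ in (iii) rests on Yserentant's estimate [22]. The theorem shows that this order is attained, for all jumps and all constraint sets, until $K_m$ is comparable to its limit.

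We prepare for the proof. Let $\|v\|^2=\int_\Omega\mu v^2$, with the same weighted norm for vector fields, and let $\lambda_k=h_k^{-2}$. For $z=\sum_pz_p\phi_p\in V_k$, expanded in the nodal basis, set $[z]_k^2=\sum_pz_p^2|\phi_p|^2$. Elementwise estimates give

$$[z]_k^2\asymp\lambda_k\|z\|^2,\qquad|z|^2\le(d+1)[z]_k^2. \tag{4.2}$$

Let $\mathbb E_n$ denote averaging over the elements of $\mathcal T_n$. For $\tau\in\mathcal T_n$ and $n\le k$, the divergence theorem and the inverse trace inequality bound each component of $\int_\tau\nabla z$ by $Ch_n^{(d-1)/2}h_k^{-1/2}\|z\|_{L^2(\tau)}$. Therefore

$$\|\mathbb E_n\nabla z\|\lesssim2^{-(k-n)/2}\lambda_k^{1/2}\|z\|\qquad\forall z\in V_k, \tag{4.3}$$

and the same inequality holds on each element of $\mathcal T_0$.

For rough $a$ we do not have (S2) with controlled constants. We use the following substitute, whose proof is the standard martingale estimate for a paraproduct.

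**Lemma 4.1.** *For finite sequences $t_j\in V_j$ and $v_k\in V_k$,*

$$\Big|\sum_{j<k}(t_j,v_k)_A\Big|\lesssim\Big(\sum_j\lambda_j\|t_j\|^2\Big)^{1/2}\Big(\sum_k\lambda_k\|v_k\|^2\Big)^{1/2}.$$

*Proof.* Work on one element of $\mathcal T_0$, normalize $\mu=1$ there, and call the two factors on the right $X$ and $Y$. By (4.1) and the Cauchy–Schwarz inequality over the elements, it suffices to show that

$$\Big\|\sum_{j<k}\partial t_j\,\partial'v_k\Big\|_{L^1}\lesssim XY$$

for any two first order partial derivatives $\partial$ and $\partial'$. We use the inequalities of Doob and of Davis [8]: for a finite sequence of martingale differences $d_n$,

$$\Big\|\max_N\Big|\sum_{n\le N}d_n\Big|\Big\|_{L^2}^2\le4\sum_n\|d_n\|_{L^2}^2,\qquad\Big\|\sum_nd_n\Big\|_{L^1}\le C\Big\|\Big(\sum_nd_n^2\Big)^{1/2}\Big\|_{L^1},$$

with an absolute constant $C$.

Put $\Delta_0=\mathbb E_0$ and $\Delta_n=\mathbb E_n-\mathbb E_{n-1}$. For $n,r,s\ge0$ let $f_n^r=\Delta_n\partial t_{n+r}$ and $g_n^s=\Delta_n\partial'v_{n+s}$. By (4.3),

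$$\sum_n\|f_n^r\|^2\lesssim2^{-r}X^2,\qquad\sum_n\|g_n^s\|^2\lesssim2^{-s}Y^2.$$

Since gradients of functions in $V_j$ are constant on the elements of $\mathcal T_j$,

$$\sum_{j<k}\partial t_j\,\partial'v_k=\sum_{r,s\ge0}\ \sum_{n+r<n'+s}f_n^rg_{n'}^s.$$

For fixed $r$ and $s$, the inner index set differs from $\{n<n'\}$ by $|r-s|$ diagonals. Each diagonal contributes at most $C2^{-(r+s)/2}XY$ in $L^1$. The sum over $n<n'$ is a sum of the martingale differences $(\sum_{n<n'}f_n^r)g_{n'}^s$, whose square function is at most

$$\max_N\Big|\sum_{n\le N}f_n^r\Big|\cdot\Big(\sum_n(g_n^s)^2\Big)^{1/2}.$$

Its $L^1$ norm is thus also at most $C2^{-(r+s)/2}XY$. Finally, $\sum_{r,s}(1+|r-s|)2^{-(r+s)/2}<\infty$. □

*Proof of Theorem 4.1.* (i) Let $z=T_kv$ be the correction made by one sweep. Relaxing node $p$ lowers the squared energy norm of the error by $z_p^2|\phi_p|^2$. Hence

$$|D_kv|^2=[z]_k^2=2(v,z)_A-|z|^2. \tag{4.4}$$

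With (4.2), this gives (S1) with $\omega=2(d+1)/(d+2)$. If $v\in V_j$ and $j\le k$, then $a\nabla v$ is constant on the elements of $\mathcal T_j$. By (4.3),

$$[z]_k^2\le2(v,z)_A=2\int_\Omega a\nabla v\cdot\mathbb E_j\nabla z\,dx\lesssim2^{-(k-j)/2}|v|\,[z]_k.$$

This is (S2) with $\gamma=2^{-1/2}$, and Theorem 2.1 applies.

(ii) Let $S_{i,l}$ be the least $S\ge1$ such that every $v\in V_l$ has a decomposition

$$v=\sum_{k=i}^lv_k,\qquad v_k\in V_k,\qquad\sum_{k=i+1}^l\lambda_k\|v_k\|^2\le S\|\nabla v\|^2. \tag{4.5}$$

This number depends on $\mu$ but not otherwise on $a$. We claim that

$$K_{i,l}\asymp S_{i,l}. \tag{4.6}$$

Granted this, the values of $K_m$ for $a$ and for $\mu I$ are comparable, and so are those of $K_*$. Then (ii) follows from (2.8) for the coefficient $\mu I$.

To prove (4.6), let $v\in V_l$ be energy-orthogonal to $V_i$, and let $t_k=T_kF_{k-1,i}v$ for $i<k\le l$. By (4.4), $\mathcal L:=\mathcal L_{i,l}(v)=\sum_k[t_k]_k^2$. Just after node $p$ of level $k$ is relaxed, the error is

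$$v-\sum_{i<j<k}t_j-\sum_{p'\le p}t_{k,p'}\phi_{k,p'},$$

and it is energy-orthogonal to $\phi_{k,p}$. Multiply this relation by the nodal value $v_{k,p}$ from (4.5) and sum. The result is

$$|v|^2=\sum_{i<j<k\le l}(t_j,v_k)_A+\sum_{k=i+1}^l\sum_{p'\le p}t_{k,p'}v_{k,p}(\phi_{k,p'},\phi_{k,p})_A.$$

Lemma 4.1 bounds the first sum. The second is at most $(d+1)\sum_k[t_k]_k[v_k]_k$, because each element supports at most $d+1$ basis functions. Thus $|v|^2\lesssim(\mathcal LS_{i,l})^{1/2}|v|$, which proves $K_{i,l}\lesssim S_{i,l}$.

Conversely, with $r_k$ as in Section 3,

$$\mathcal L\le2\sum_k(v,t_k)_A\lesssim\mathcal L^{1/2}\Big(\sum_{k=i+1}^lr_k(v)^2\Big)^{1/2}.$$

Hence $|v|^2\lesssim K_{i,l}\sum_kr_k(v)^2$ on $U_{i,l}$. Equip $\prod_{k=i+1}^lV_k$ with the squared norm $\sum_k\lambda_k\|v_k\|^2$, and consider the map $\Pi(v_k)=(I-P_i)\sum_kv_k$ into $U_{i,l}$. The squared norm of $\Pi^*v$ is $\sum_kr_k(v)^2$. So $\Pi$ has a right inverse of squared norm $\lesssim K_{i,l}$. Applying it to $(I-P_i)v$, for arbitrary $v\in V_l$, and using $\mathcal N\subset V_i$, we obtain (4.5) with $S\lesssim K_{i,l}$.

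(iii) In two dimensions the discrete Sobolev inequality [22] states that

$$\Big(\max_\tau v-\min_\tau v\Big)^2\lesssim(1+l-k)\|\nabla v\|_{L^2(\tau)}^2\qquad\forall v\in V_l,\ \tau\in\mathcal T_k,\ k\le l.$$

Let $I_k$ be nodal interpolation. It preserves the constraint on $Z$, and the inequality gives

$$\lambda_k\|v-I_kv\|^2\lesssim(1+l-k)\|\nabla v\|^2. \tag{4.7}$$

Taking $v_i=I_iv$ and $v_k=(I_k-I_{k-1})v$ in (4.5) yields $S_{i,l}\lesssim(l-i)^2$. Combine this with (4.6), the bound $K_m\le K_*$, and (ii). □

**Example 3: Removing the null space by fixing one node**

Let $\Omega$ be a Lipschitz polygon, $\mu=1$ and $a=I$. For the singular system, $Z=\emptyset$, uniform convergence is known [11]. Now let $Z=\{x_0\}$ be a vertex of $\mathcal T_0$, and let $\varphi_k$ be the level-$k$ hat function at $x_0$. Set

$$v^{(l)}=1-\frac1l\sum_{k=1}^l\varphi_k\in V_l.$$

Since $|(\varphi_j,\varphi_k)_A|\lesssim2^{-|k-j|}$, we have $|v^{(l)}|^2\lesssim1/l$. Also $v^{(l)}\to1$ in $L^2(\Omega)$.

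Suppose that $K_*<\infty$, and decompose $v^{(l)}$ as in (4.5) with $i=0$. By (4.6), the part $\sum_{k\ge1}v_k$ tends to zero in $L^2$. By (4.2) and Lemma 4.1, it also tends to zero in energy. Then $|v_0|\to0$. Since $|\cdot|$ is a norm on the fixed space $V_0$, it follows that $v^{(l)}\to0$ in $L^2$, a contradiction.

Hence $K_*=\infty$, and Theorem 4.1 gives $K_m\asymp m^2$. The threshold of the gap theorem is thus attained by the standard V-cycle for the Laplacian. By (4.7), $W_m\lesssim m$ in this example, so linear growth of $W_m$ is not enough for uniform convergence.

## 5. Proof of Lemma 2.1

Fix $v\in V_j$. Put $y_k=F_{k,j}v$ for $k\ge j$. Let $s_j=|v|$ and $s_k=|D_ky_{k-1}|$ for $k>j$. For $n\ge j$ define

$$\Psi_n=\sum_{k>n}s_k^2,\qquad\Phi_n=\sum_{q=j}^n\gamma^{n-q}s_q^2.$$

Thus $\Psi_n$ is the energy still to be removed after level $n$. By (2.2), $\Psi_j\le|v|^2$. We first show that

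$$\Psi_n\le B\Phi_n. \tag{5.1}$$

By (2.3), $y_n=v-\sum_{q=j+1}^nT_qy_{q-1}$. The term $T_qy_{q-1}$ lies in $V_q$ and has norm at most $\sigma s_q$. For $k>n$, (2.1) and the Cauchy–Schwarz inequality therefore give

$$|D_ky_n|\le\kappa\sigma\sum_{q=j}^n\gamma^{k-q}s_q\le\frac{\kappa\sigma\gamma^{k-n}}{(1-\gamma)^{1/2}}\,\Phi_n^{1/2}. \tag{5.2}$$

The second formula in (2.3) shows that

$$D_ky_{k-1}=D_ky_n-\sum_{n<q<k}D_kF_{k-1,q}T_qy_n\qquad(k>n).$$

By (2.2), $\sum_{k>q}|D_kF_{k-1,q}z|^2\le|z|^2$ for every $z$. Taking $\ell^2$ norms in $k$ and using Minkowski's inequality, we find

$$\Psi_n^{1/2}\le\Big(\sum_{k>n}|D_ky_n|^2\Big)^{1/2}+\sum_{q>n}|T_qy_n|\le(1+\sigma)\sum_{k>n}|D_ky_n|.$$

Inserting (5.2) proves (5.1).

We finish with a discrete form of Widman's hole-filling argument [16]. Let $G_n=\Psi_n+\Phi_n$, so that $G_n\le(1+B)\Phi_n$. Since $\Psi_{n+1}=\Psi_n-s_{n+1}^2$ and $\Phi_{n+1}=\gamma\Phi_n+s_{n+1}^2$,

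$$G_{n+1}=G_n-(1-\gamma)\Phi_n\le\Big(1-\frac{1-\gamma}{1+B}\Big)G_n=\theta^2G_n.$$

As $G_j\le2|v|^2$, we conclude that $s_k^2\le\Phi_k\le G_k\le2\theta^{2(k-j)}|v|^2$ for $k>j$. □

## References

[1] D. Braess and W. Hackbusch, A new convergence proof for the multigrid method including the V-cycle, *SIAM J. Numer. Anal.*, **20** (1983), 967-975.

[2] J.H. Bramble and J.E. Pasciak, New estimates for multilevel algorithms including the V-cycle, *Math. Comput.*, **60** (1993), 447-471.

[3] J.H. Bramble and J.E. Pasciak, Uniform convergence estimates for multigrid V-cycle algorithms with less than full elliptic regularity, *Contemp. Math.*, **157** (1994), 17-26.

[4] J.H. Bramble, J.E. Pasciak, J. Wang and J. Xu, Convergence estimates for multigrid algorithms without regularity assumptions, *Math. Comput.*, **57** (1991), 23-45.

[5] S.N. Chandler-Wilde, R. Chonchaiya and M. Lindner, On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators, *J. Spectr. Theory*, **14** (2024), 719-804.

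[6] J.M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Commun. Math. Phys.*, **34** (1973), 251-270.

[7] H.L. Cycon, R.G. Froese, W. Kirsch and B. Simon, Schrödinger Operators, Springer, Berlin, 1987.

[8] B. Davis, On the integrability of the martingale square function, *Israel J. Math.*, **8** (1970), 187-190.

[9] D. Gosset and E. Mozgunov, Local gap threshold for frustration-free spin systems, *J. Math. Phys.*, **57** (2016), 091901.

[10] S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, *J. Stat. Phys.*, **52** (1988), 627-638.

[11] Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, A sharp convergence estimate for the method of subspace corrections for singular systems of equations, *Math. Comput.*, **77** (2008), 831-850.

[12] A. Napov and Y. Notay, When does two-grid optimality carry over to the V-cycle?, *Numer. Linear Algebra Appl.*, **17** (2010), 273-290.

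[13] Y. Notay and P.S. Vassilevski, Recursive Krylov-based multigrid cycles, *Numer. Linear Algebra Appl.*, **15** (2008), 473-487.

[14] P. Oswald, On the robustness of the BPX-preconditioner with respect to jumps in the coefficients, *Math. Comput.*, **68** (1999), 633-650.

[15] J. Park and J. Xu, Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems, arXiv:2509.07179, 2025.

[16] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.*, **5** (1971), 299-308.

[17] R. Wienands and C.W. Oosterlee, On three-grid Fourier analysis for multigrid, *SIAM J. Sci. Comput.*, **23** (2001), 651-671.

[18] J. Wu, Y.-J. Lee, J. Xu and L. Zikatanov, Convergence analysis on iterative methods for semidefinite systems, *J. Comput. Math.*, **26**:6 (2008), 797-815.

[19] J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.*, **34** (1992), 581-613.

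[20] J. Xu and Y. Zhu, Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients, *Math. Models Methods Appl. Sci.*, **18** (2008), 77-105.

[21] J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, *J. Am. Math. Soc.*, **15** (2002), 573-597.

[22] H. Yserentant, On the multi-level splitting of finite element spaces, *Numer. Math.*, **49** (1986), 379-412.
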